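# Individual Learning Guarantees Can Force Nash Play in Finite Games, and Generically Nothing More

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The theory of no-regret learning predicts play from guarantees that each player can secure alone. External regret yields coarse correlated equilibria, and swap regret yields correlated equilibria. We determine how far this method can go.

We call any family of linear inequalities on the long-run frequencies of finite windows of realized play a *guarantee*. We construct one that implies no swap regret and that a player who observes her cost vectors can secure against arbitrary opponents. In every finite game, the long-run behaviors in which all players meet it are exactly the mixtures of i.i.d. Nash play. In almost every game, no achievable no-regret guarantee excludes any of these behaviors.

Both results have counterparts for algorithms. Slowly moving no-regret algorithms, each given one additional expert, play near the Nash set in all but $o(T)$ of the first $T$ rounds, even if $o(T)$ observations are corrupted. Conversely, in almost every game, $o(T)$ corrupted observations suffice to hold arbitrary no-regret algorithms at any prescribed Nash equilibrium. All results are asymptotic.

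**Keywords:** Learning in Games; No-Regret; Nash Equilibrium; Correlated Equilibrium; Price of Learning

## 1. INTRODUCTION

Much of the appeal of no-regret learning is that it requires no agreement between the players. Each player secures a property of the history against all possible opponents, and the analyst intersects these properties. The resulting prediction holds whichever algorithms are used, and it survives mistakes on a vanishing fraction of rounds. Robust price of anarchy bounds rest on this argument [22].

Monnot and Piliouras [20] proved two facts that frame its limitations. A suitable protocol has average regret at most $\epsilon$ and reaches an $\epsilon$-Nash equilibrium in self-play, so low regret is *compatible* with equilibration. However, every rational coarse correlated equilibrium is also the limit of some no-regret dynamics, so low regret does not *imply* equilibration. They called the resulting worst-case loss, relative to the worst Nash equilibrium, the price of learning.

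This leaves a basic question. Is correlation the unavoidable cost of reasoning from individual guarantees, or have we been using guarantees that are too weak? Stronger notions of regret have so far stopped at correlated equilibrium. Protocols that reach Nash equilibrium do not answer the question either. Rare signals and rare experiments leave no trace in long-run frequencies, while frequent experiments can be exploited by an opponent to create regret.

**Our results.** We allow a guarantee to be any family of linear inequalities on the frequencies of finite windows of play. It is achievable if a player can meet it almost surely against every adversary.

We first show that Nash equilibrium is the solution concept of a guarantee (Theorem 3). This guarantee is achievable, implies no swap regret, and uses no cost function but the player's own. When all players meet it, the possible long-run behaviors are exactly the mixtures of i.i.d. Nash play. This holds in every finite game, with any number of players, and only realized actions enter the guarantee.

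We then identify, in every finite game, the behaviors that no achievable no-regret guarantee can exclude (Theorem 5). They are the mixtures of i.i.d. play of those Nash equilibria whose strategies are neither weakly dominated nor duplicated. In almost every game these are all the equilibria, so our guarantee gives the smallest possible prediction. In those games the best attainable price of learning is exactly one.

We also explain why earlier notions stop where they do (Theorem 6). In almost every game, all correlated equilibria survive any achievable no-regret guarantee that looks at one round at a time. They also survive any guarantee secured by algorithms that have no regret against all periodic action sequences.

Two statements about algorithms underlie these results. One additional expert makes any collection of slowly moving no-regret algorithms approach the Nash set on a set of rounds of density one, despite $o(T)$ corrupted observations (Theorem 2). In the other direction, $o(T)$ corrupted observations can hold any no-regret algorithms at any equilibrium of the kind described above (Theorem 4).

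## 2. RELATED WORK

The correspondence between swap regret and correlated equilibrium goes back to Foster and Vohra [9]; see also [3, 5]. Greenwald and Jafari [13] showed that correlated equilibrium is the tightest concept obtained from regret against linear transformations. Crippa, Gur and Light [7] showed that dynamic benchmarks still admit the whole coarse correlated set, and low swap regret is compatible with chaotic play [21]. Arunachaleswaran, Collina and Schneider [1] proved, for two players, that the outcomes allowed by no-swap-regret algorithms are minimal among no-regret algorithms. Theorem 6(i) is essentially their observation. Theorem 3 shows that this barrier disappears once several rounds are examined together.

Random search with statistical tests is a known route to Nash equilibrium [10, 11, 16]. Our expert is a variant of the regret testing of Foster and Young [10], with a test based on the switching benchmark of [17]. These earlier procedures are analyzed as protocols that all players follow, and they are not designed to have low regret against other opponents. The protocol of [20] adds a no-regret fallback to an initial exchange of payoffs. Deterministic and smooth calibration also lead to Nash play [8, 18], but the players must share a forecasting procedure. Communication lower bounds [15] rule out fast uncoupled convergence with many players, and we make no claim of efficiency.

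Corrupted learning dynamics are studied in [23], with Nash equilibrium as the target in zero-sum games and correlated equilibrium in general games. Theorem 4 is related to the steering of no-regret learners by payments and advice [24]. It uses neither, and instead uses knowledge of the algorithms. We also borrow the fixed point construction of [3, 12], the stability argument of [6], and the mixture bounds of universal prediction [19].

## 3. PRELIMINARIES

There are $N$ players. Player $i$ has a finite action set $S_i$ and a cost function $c_i:S\to[0,1]$, where $S=\prod_i S_i$. Costs extend multilinearly to mixed strategies. When one player is under discussion we write $m=|S_i|$. A play is a sequence $s^1,s^2,\dots$ in $S$. After round $t$, player $i$ observes her *cost vector* $\ell^t=c_i(\cdot,s^t_{-i})$.

Her *gap* at a mixed profile $x$ is $g_i(x)=c_i(x)-\min_a c_i(a,x_{-i})$. A strategy with gap at most $\delta$ is a $\delta$-best reply. A Nash equilibrium (NE) is a profile at which all gaps vanish. A correlated equilibrium (CE) is a distribution $\pi$ on $S$ under which every action $a$ of positive probability is a best reply to $\pi(\cdot\mid s_i=a)$.

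Distances are in the $\ell_1$ norm, and the norm of a matrix is the largest norm of a column. We use two elementary facts.

- Moving the strategies in a profile by a total of $\theta$ changes each gap by at most $\theta$.
- For $y\in\Delta(S_i)$, the set $(1-\theta)y+\theta\Delta(S_i)$ lies within $2\theta$ of $y$ and has uniform measure $\theta^{m-1}$.

**Definition 1.** An *algorithm* for player $i$ chooses $s_i^t$ at random, given the earlier profiles. An *adversary* simultaneously chooses $s^t_{-i}$ at random, given the earlier profiles. The adversary may correlate the opponents. It knows the algorithm but not its private random draws.

**Definition 2.** A *test* is a function $f:S^h\to\mathbb R$ for some $h\ge1$. It is *memoryless* if $h=1$. A play passes $f$ if
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}f(s^t,\dots,s^{t+h-1})\le0 .$$
A *guarantee* for player $i$ is a set of tests. It is *achievable* if some algorithm for $i$ passes all of them almost surely against every adversary. It is a *no-regret guarantee* if it implies the tests $c_i(s)-c_i(a,s_{-i})$ for all $a\in S_i$.

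**Definition 3.** A *law* is a shift-invariant probability measure $P$ on plays. It passes $f$ if $\mathbb E_Pf\le0$. A profile of guarantees, one per player, *admits* $P$ if $P$ passes all of their tests. We write $\pi^\infty$ for i.i.d. play from $\pi$, and identify a mixed profile with its product distribution. A *Nash mixture* is a law $\int x^\infty\,d\mu(x)$ with $\mu$ supported on NE.

Admitted laws describe exactly the plays that meet the guarantees. The limit points of the window frequencies of a play are laws, and the play passes a test if and only if all these laws do. Conversely, every law is the limit of the window frequencies of some play. To obtain one, concatenate independent samples of lengths $1,2,3,\dots$ from the law.

**Definition 4.** A strategy $x_i$ is *strictly admissible* if for every mixed $x_i'\ne x_i$ there is an $s_{-i}$ with $c_i(x_i,s_{-i})<c_i(x_i',s_{-i})$. A profile is strictly admissible if all of its strategies are.

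We use the Azuma–Hoeffding inequality [2] in the following form.

**THEOREM 1.** *Let $X_1,\dots,X_n$ be adapted random variables with values in an interval of length $\lambda$. For $u>0$,*
$$\mathbb P\Big(\sum_t\big(X_t-\mathbb E[X_t\mid\text{past}]\big)\ge u\Big)\le \exp\big(-2u^2/(n\lambda^2)\big).$$

In particular, such centered sums are $o(n)$ almost surely. We refer to this as the law of large numbers. Exponential concentration and the law of large numbers also hold when $X_t$ is determined only $h$ rounds later, by splitting the indices into residue classes modulo $h$.

## 4. NO-REGRET DYNAMICS THAT REACH NASH PLAY UNDER CORRUPTION

### 4.1 One additional expert

Let $\omega(z)=9m/\ln(e^2/z)$ for $0<z\le1$. Put $\omega(0)=0$ and $\omega(z)=\omega(1)$ for $z>1$. This function is continuous, nondecreasing and concave. A *piece* of an action sequence is a maximal interval on which it is constant.

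**Definition 5.** The *searcher* of a player recommends a mixed strategy $y^t$ in each round. It works in runs. At the start of a run it independently draws a uniform $y\in\Delta(S_i)$ and an integer *patience* $k\ge1$ with $\mathbb P(k\ge j)=j^{-2}$. It recommends $y$ throughout the run. The $n$-th round of the run, in which the run has *age* $n$, is its last if either of the following occurs.

- A fresh coin of bias $(n+1)^{-2}$ lands heads.
- The *cost check* fails: some sequence of actions $(b^t)$ on these $n$ rounds, with $r$ pieces, satisfies
$$\sum_t\big(\ell^t(y)-\ell^t(b^t)\big)>k+n\,\omega(r/n).$$

The probability that the coins of a run never land heads is $\prod_{n\ge1}(1-(n+1)^{-2})=1/2$.

**Definition 6.** A *searching learner* draws her action from $x^t=K^ty^t$, where $K^t$ is a column-stochastic matrix determined by the earlier rounds. We require that, for all sequences of cost vectors and recommendations,
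$$\sum_{t\le T}\|K^{t+1}-K^t\|=o(T),\qquad \sum_{t\le T}\ell^t(x^t)\le\min\Big\{\sum_{t\le T}\ell^t(y^t),\ \min_a\sum_{t\le T}\ell^t(a)\Big\}+o(T).$$

Take any experts algorithm whose regret is $o(T)$ and whose weights move by $o(T)$ in total. Hedge and projected gradient descent with step $t^{-1/2}$ are examples [5]. Run it on the $m$ actions and the searcher, with weights $(w,w_*)$. The result is a searching learner in which column $a$ of $K$ is $w+w_*e_a$.

**PROPOSITION 1.** *Some searching learner has no swap regret, almost surely against every adversary.*

PROOF. Run Hedge with step $t^{-1/2}$ on the searcher and all maps $\phi:S_i\to S_i$, with weights $w_*$ and $w_\phi$. Consider the Markov chain that applies $\phi$ with probability $w_\phi$ and jumps to $a$ with probability $w_*$. Let column $a$ of $K$ be its stationary distribution. By linearity, $x=Ky$ satisfies $x=\sum_\phi w_\phi\,\phi(x)+w_*y$.

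Charge $\ell(\phi(x))$ to $\phi$ and $\ell(y)$ to the searcher. The cost of Hedge is then $\ell(x)$. Its regret bound and the law of large numbers give the regret claims.

Each weight changes by a factor $e^{O(t^{-1/2})}$ in round $t$. By the Markov chain tree theorem, stationary probabilities are ratios of polynomials of degree $m-1$, with nonnegative coefficients, in the transition probabilities. Hence $\|K^{t+1}-K^t\|=O(t^{-1/2})$. □

A round is *corrupted* if some player is shown the cost vector of a false opponent profile. Corruptions may depend on everything that has happened so far, including private draws.

**THEOREM 2.** *In any finite game, let each player use a searching learner, not necessarily the same one. Suppose that almost surely $o(T)$ of the first $T$ rounds are corrupted. Then almost surely*
$$\frac1T\sum_{t\le T}\sum_i g_i(x^t)\to0 .$$
*Thus, for every $\epsilon>0$, the mixed profile $x^t$ is within $\epsilon$ of the Nash set in all but $o(T)$ rounds.*

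The idea is that the searchers settle however little weight they receive. Once they have settled, each recommends a near best reply, and no regret against it forces the player to do as well.

### 4.2 Analysis of the searcher

**LEMMA 1.** *Let $\rho$ be the number of runs that a searcher begins by time $T$. Almost surely, uniformly over $T$ and over action sequences $b^1,\dots,b^T$ with $r$ pieces,*
$$\sum_{t\le T}\big(\ell^t(y^t)-\ell^t(b^t)\big)\le3\rho+T\,\omega\Big(\frac{r+\rho}T\Big)+O(1).$$

PROOF. Consider a run of length $n$ and patience $k$ that meets $r'$ pieces. It passed the check at age $n-1$, unless $n=1$. Since $n\omega(r'/n)$ is nondecreasing in both $n$ and $r'$, the run contributes at most $k+1+n\omega(r'/n)$.

The numbers $r'$ sum to at most $r+\rho$, so Jensen's inequality bounds the sum of the last terms. The patiences are i.i.d. with mean $\pi^2/6<2$, so almost surely they sum to at most $2\rho+O(1)$. □

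For an integer $L\ge8$, put $\delta_L=1/\ln L$ and $k_L=\lceil\ln^4L\rceil$.

**LEMMA 2.** *Let $\ell^1,\dots,\ell^L$ be adapted cost vectors, and let $y$ be a fixed strategy that is a $\delta_L$-best reply to each of their conditional means. With probability at least $1-1/L$, every $y'$ within $\delta_L$ of $y$ passes the cost check with patience $k_L$ at all ages up to $L$.*

PROOF. Write $\delta=\delta_L$ and $k=k_L$. Fix $r\le n\le L$, and put $z=r/n$ and $\omega=\omega(z)\ge4\delta$.

Suppose a given sequence with $r$ pieces defeats some $y'$. Then its centered sum against $y$ exceeds $k+n\omega-2n\delta\ge k+n\omega/2$. By Theorem 1, this has probability at most
$$\exp\big(-(k+n\omega/2)^2/(2n)\big)\le\exp(-n\omega^2/8-2k\delta).$$

There are at most $(emn/r)^r=\exp(nz\ln(em/z))$ such sequences. With $u=\ln(e^2/z)\ge2$ we have $zu^3\le27/e<10$. Therefore
$$z\ln(em/z)\le zum\le10m/u^2\le\omega^2/8 .$$
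Summing over sequences, $r$ and $n$ gives at most $L^2e^{-2k\delta}\le1/L$. □

The next lemma is the main step. Its exponential bound will be needed in Section 5.

**LEMMA 3.** *Let each player $i$ draw her action from $K_i^ty_i^t$, where the $K_i^t$ are arbitrary stochastic matrices determined by the earlier rounds. A searcher may start late, at a fixed time, and recommend a fixed strategy until then. Let $R(T)$ count the rounds up to $T$ in which some run begins. Let $D(T)$ be the number of corrupted rounds up to $T$ plus $\sum_{t\le T}\sum_i\|K_i^{t+1}-K_i^t\|$.*

*For every $\epsilon>0$ there are $C,c>0$, depending only on $\epsilon$ and the numbers of players and actions, such that*
$$\mathbb P\big(R(T)>\epsilon T+C(D(T)+1)\big)\le Ce^{-cT}.$$

PROOF. We will choose scales $1=A_0<A_1<\dots<A_N$. A searcher that has not started has age $\infty$.

*Young and old players.* In a round $t$ in which a run begins, some age equals $1$. Hence one of the $N$ intervals $(A_j,A_{j+1}]$ contains no player's age. Call the least such $j$ the *type* of the round. Put $L=A_{j+1}$, $\delta=\delta_L$ and $k=k_L$. Each player is either *young*, with age at most $A_j$, or *old*, with age above $L$.

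Freeze the matrices $K_l^t$ and the recommendations of the old players. Let each young player $i$ choose $y_i$ and pay $c_i\big(y_i,(K^t_ly_l)_{l\ne i}\big)$. This is the mixed extension of a finite game. Choose a Nash equilibrium $y^\circ$ of it, measurably.

Call round $t$ *lucky* if all young runs end with it, and each young player then draws a strategy within $\delta/(2N)$ of $y_i^\circ$ and a patience of at least $k$. With $d=\sum_i|S_i|$, the conditional probability of this at the start of round $t$ is at least
$$(A_j+1)^{-2N}\big(\delta/(4N)\big)^dk^{-2N}.$$

*Trials.* A *trial* is a round in which a run begins, except a round directly after a lucky trial. The *stretch* of a lucky trial $t$ starts at $t$. It stops at the end of the first round in which one of the following occurs.

- (a) Round $t+L$ is reached.
- (b) An old run ends, or the initial wait of a late searcher ends.
- (c) $D$ exceeds $D(t-1)+\delta/2$.
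- (d) One of the new runs of the young players ends.

A trial *succeeds* if it is lucky and at least one of (a), (b), (c) holds when its stretch stops. The stretches are disjoint, and the result of each trial is known at the start of the next.

In every round of a stretch after $t$, the young recommendations are within a total of $\delta/2$ of $y^\circ$. The matrices have moved by a total of at most $\delta/2$, and the old recommendations are unchanged. Each young recommendation is therefore a $\delta$-best reply to the conditional mean of the true cost vector.

Extend the true cost vectors by zeros after the stretch, and keep tossing the coins. With probability at least $2^{-N}$, no coin of a new young run lands heads. By Lemma 2, the probability that one of these runs fails a check on the extended vectors by age $L$ is at most $N/L$. A corruption triggers (c), so (d) can occur alone only after heads or such a failure. For large $L$, a trial of type $j$ thus succeeds with conditional probability at least
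$$p=2^{-N-1}(A_j+1)^{-2N}\big(\delta/(4N)\big)^dk^{-2N}.$$

*Counting.* Among the trials of type $j$ up to time $T$, at most $T/L$ succeed through (a). At most $N(T/L+1)$ succeed through (b), since old runs are longer than $L$. At most $2D(T)/\delta$ succeed through (c), and at most one is unfinished.

By Theorem 1, the probability that there are $M$ trials of type $j$ and fewer than $pM/2$ of the first $M$ succeed is at most $e^{-p^2M/2}$. Sum this over $M\ge\epsilon T/(2N)$. Outside an event of probability exponentially small in $T$, the number $M_j$ of trials of type $j$ up to time $T$ satisfies
$$M_j\le\max\Big\{\frac{\epsilon T}{2N},\ \frac2p\Big((N+1)\Big(\frac TL+1\Big)+\frac{2D(T)}\delta\Big)\Big\}.$$

For fixed $A_j$, the quantity $1/p$ is polylogarithmic in $L$. We can therefore choose $A_{j+1}=L$ so large that $2(N+1)/(pL)\le\epsilon/(2N)$. Do this for $j=0,\dots,N-1$ in turn. The lemma follows from $R(T)\le2\sum_jM_j$. □

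PROOF OF THEOREM 2. We have $D(T)=o(T)$. Lemma 3 and the Borel–Cantelli lemma give $R(T)=o(T)$ almost surely. Hence $\sum_{t\le T}\|x^{t+1}-x^t\|=o(T)$.

Fix a player $i$ and cut time into blocks of length $j$. Let $b^t$ be her best reply to the mixed profile at the start of the block containing $t$. Slow movement, the law of large numbers and the bound on corruptions give
$$\sum_{t\le T}g_i(x^t)=\sum_{t\le T}\big(\ell^t(x_i^t)-\ell^t(b^t)\big)+o(T),$$
where $\ell^t$ is the observed vector. By Definition 6 and Lemma 1, the right side is at most $T\omega(1/j)+o(T)$. Let $j\to\infty$. The last assertion follows by compactness. □

## 5. EQUIVALENCE BETWEEN NASH MIXTURES AND AN INDIVIDUAL GUARANTEE

We now remove every assumption on how the play is generated.

**THEOREM 3.** *Each player $i$ has a countable guarantee $G_i^*$, determined by $c_i$ and the action sets, with the following properties.*

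1. *It implies no swap regret, and it is achieved by an algorithm that observes only her cost vectors.*
2. *In every finite game, the laws admitted by $(G_1^*,\dots,G_N^*)$ are exactly the Nash mixtures.*

### 5.1 The guarantee

It consists of three families of tests.

**Swap tests.** These are $c_i(s)-c_i(\phi(s_i),s_{-i})$ for all $\phi:S_i\to S_i$.

**Tracking tests.** These require good replies when the opponents look stationary. For $j\ge2$, choose $L\ge8$ so large that, with $\delta=\delta_L$, $k=k_L$ and $p=\frac12(\delta/2)^mk^{-2}$,
$$pL\ge j^2\qquad\text{and}\qquad2me^{-k\delta^2/2}\le1/L .$$

Let $\beta^t$ be the first action that minimizes total cost over the $k$ rounds before $t$. Call $t$ *calm* if every strategy within $\delta$ of $\beta^t$, adopted at $t$ with patience $k$, would pass the cost check at all ages up to $L$. This depends only on a finite window of the opponents' actions. Test $j$, evaluated around round $t$, is
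$$c_i(s^t)-\min_a\frac1j\sum_{u=t}^{t+j-1}\ell^u(a)-\omega(2/j)-\frac4j-\frac jp\,\mathbf 1\{t\text{ is not calm}\}.$$

**Likelihood tests.** These limit hidden coordination. For $n\ge2$, define a *reference model* of the player over $n$ rounds. It draws $y$ and the columns of $K$ uniformly from $\Delta(S_i)$, and $\tau$ uniformly from $\{1,\dots,n\}$, all independently. It plays from $Ky^t$, where $y^t=y$ for $t\le\tau$ and a searcher starts in round $\tau+1$.

For $\mathbf s\in S^n$, let $Q_i(\mathbf s)>0$ be the probability that the model outputs $\mathbf s_i$ when it is fed $\mathbf s_{-i}$. A *forecaster* assigns positive probabilities $q(s_i^t\mid s^1,\dots,s^{t-1},s^t_{-i})$ to her next action. Note that it sees the opponents' simultaneous actions. Write $q(\mathbf s)$ for the product of these probabilities over $t\le n$. For every $n$ and every rational forecaster, include the test
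$$\ln\frac{q(\mathbf s)}{Q_i(\mathbf s)}-\ln\big(16\,n^{m^2}\big).$$
By continuity, a law that passes these tests passes them for all forecasters.

The last family restricts how a player randomizes, rather than what she pays. Something other than comparison with deviations is necessary. Under i.i.d. play from a CE, no deviation that depends on the past and on the player's current action lowers her expected cost.

### 5.2 Proof of achievability

The learner of Proposition 1 passes the swap tests. We show that every searching learner passes the other two families.

*Tracking tests.* Toss the first $L$ coins of each run when it begins. Call a run that begins at $t>k$ *promising* if its strategy is within $\delta$ of $\beta^t$, its patience is at least $k$, and none of these coins lands heads. This has conditional probability at least $p$. A promising run that begins in a calm round lasts at least $L$ rounds.

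Let $I$ count the rounds up to $T$ that are not calm, and let $\rho$ count the runs. The law of large numbers gives $p\rho\le T/L+I+o(T)$. Therefore
$$j\rho\le T/j+(j/p)I+o(T).\tag{1}$$

Cut time into blocks of length $j$, and let $(b^t)$ play the best action in hindsight on each block. If $\rho\le T/j$, Lemma 1 bounds the searcher's regret against $(b^t)$ by $T(\omega(2/j)+3/j)+o(T)$. Otherwise this regret is at most $T\le j\rho$. By (1), in both cases it is at most
$$T\big(\omega(2/j)+4/j\big)+(j/p)I+o(T).$$
The learner's realized cost exceeds the searcher's by at most $o(T)$. Averaging over the $j$ possible offsets of the blocks gives the test.

*Likelihood tests.* Condition on everything known at the start of a window of length $n$, including the current matrix $K$ and the state of the searcher. First suppose that $K$ is frozen during the window. Let $A(\mathbf s)$ be the probability that the learner outputs $\mathbf s_i$ when fed $\mathbf s_{-i}$. Let $A_{K,y,\tau}$ be the same probability for the reference model with fixed parameters.

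Given $\mathbf s_{-i}$, the end of the current run is independent of the learner's sampled actions. So $A(\mathbf s)$ is an average over $\tau$ of $A_{K,y,\tau}(\mathbf s)$, where $y$ is the current recommendation. In particular $A\le\sum_\tau A_{K,y,\tau}$.

Suppose that $K'\ge(1-1/n)K$ and $y'\ge(1-1/n)y$ entrywise. The searcher does not depend on the matrix, so
$$A_{K',y',\tau}\ge(1-1/n)^{2n}A_{K,y,\tau}\ge A_{K,y,\tau}/16 .$$
Such pairs $(K',y')$ have measure $n^{-(m+1)(m-1)}$, and each $\tau$ has probability $1/n$. It follows that
$$A\le16\,n^{m^2}Q_i.\tag{2}$$

Let $B(\mathbf s)$ be the product of the adversary's conditional probabilities. The window has distribution $AB$, and $qB$ is also a probability distribution. Hence $\mathbb E[q/A]\le1$. By (2) and Jensen's inequality, the test has nonpositive conditional expectation.

Now let the matrix move. The true and the frozen learner can be coupled so that the window starting at $t$ differs with probability at most the conditional expectation of $\sum_{u=t}^{t+n-1}\|K^u-K^t\|$. Summed over $t\le T$, these quantities are $o(T)$ almost surely. The test is bounded, so the law of large numbers shows that it is passed. □

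### 5.3 Proof of the equivalence

Let $P$ be admitted, and let $P_n$ be its marginal on $n$ rounds.

*Step 1: $P$ is close in relative entropy to self-play of the models.* The product $Q=\prod_iQ_i$ is the distribution of $n$ rounds when the reference models play each other. Let $P'$ be the average of $P_n$ and the uniform distribution. Let $q_i$ forecast $s_i^t$ by its $P'$-conditional probability given the earlier rounds and $s_1^t,\dots,s_{i-1}^t$. Then $\prod_iq_i=P'\ge P_n/2$. Adding the likelihood tests of all players gives
$$\mathrm{KL}(P_n\,\|\,Q)=O(\ln n).\tag{3}$$

*Step 2: $P$ is a mixture of i.i.d. product laws.* These mixtures form a weakly compact convex set. If $P$ lies outside it, separation gives $f:S^h\to[-1,1]$ and $\gamma>0$ such that $\mathbb E_Pf>\gamma$, while $\mathbb E_{x^\infty}f\le0$ for every mixed profile $x$.

Let $E_n$ be the event that the average of $f$ over the windows contained in $n$ rounds exceeds $\gamma$. We claim that $Q(E_n)$ is exponentially small in $n$.

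Condition on the parameters of the models. The mixed profile $x^t$ then changes only when a run begins. For each $t$, form a fictitious window of length $h$. It copies the play from round $t$ until a later round in which a run begins, and from that round on it uses fresh samples from $x^t$. The beginning of a run is known before the actions of that round are drawn. Conditionally on the start of round $t$, the fictitious window is therefore i.i.d. from $x^t$.

By Theorem 1, the average of $f$ over the fictitious windows exceeds $\gamma/2$ with exponentially small probability. At most $hR(n)$ of these windows differ from the true ones. Lemma 3, with $D=0$ and $\epsilon=\gamma/(8h)$, proves the claim.

The data processing inequality and (3) now give
$$P_n(E_n)\le\frac{\mathrm{KL}(P_n\|Q)+\ln2}{\ln(1/Q(E_n))}\longrightarrow0 .$$
By stationarity $\mathbb E_Pf\le\gamma$, a contradiction. Thus $P=\int x^\infty d\mu(x)$ for some $\mu$.

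*Step 3: $\mu$ is supported on NE.* Fix $i$ and $j$. Under $x^\infty$, the action $\beta^t$ fails to be a $\delta$-best reply with probability at most $2me^{-k\delta^2/2}\le1/L$. By Lemma 2, round $t$ is therefore calm with probability at least $1-2/L$.

The expectation of a minimum is at most the minimum of the expectations. Tracking test $j$ thus yields
$$\int g_i\,d\mu\le\omega(2/j)+\frac4j+\frac{2j}{pL}\le\omega(2/j)+\frac6j .$$
Letting $j\to\infty$ shows that all gaps vanish $\mu$-almost everywhere.

*Step 4: every Nash mixture is admitted.* By linearity it suffices to consider $x^\infty$ with $x$ a NE. The swap tests hold. Each average $\frac1j\sum_u\ell^u(a)$ has standard deviation at most $j^{-1/2}$. So the expected minimum of these averages is at least $c_i(x)-m/\sqrt j\ge c_i(x)-\omega(2/j)$, and the tracking tests hold. For the likelihood tests, apply (2) and the argument after it with every column of $K$ equal to $x_i$. This completes the proof of Theorem 3. □

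**COROLLARY 1.** *For each game and $\epsilon>0$, finitely many of these tests force all limit points of the empirical distribution to lie within $\epsilon$ of the convex hull of the NE distributions.*

PROOF. The laws whose one-round marginal is at distance at least $\epsilon$ from this hull form a compact set. Each fails some test, and failing a test is an open condition. □

## 6. WHAT NO GUARANTEE CAN EXCLUDE

The algorithms and guarantees in this section are arbitrary. They may depend on the whole game and observe the opponents' actions. A corruption then shows a false opponent profile.

**LEMMA 4.** *Let $(x^t)$ be a fixed sequence from a finite set of strictly admissible strategies of player $i$, with $x^t$ a best reply to $\nu^t\in\Delta(S_{-i})$. Suppose an algorithm almost surely has no regret against $(x^t)$, whatever the adversary. Then, against some adversary, the play can be coupled with independent profiles $e^t\sim x^t\otimes\nu^t$ so that almost surely they differ in $o(T)$ rounds.*

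PROOF. The feasible directions at $x^t$ form a closed cone. On its unit sphere, strict admissibility makes $\max_{s_{-i}}c_i(\cdot,s_{-i})$ positive. So there is a $\kappa>0$ such that, for every $t$ and every mixed $v$, some opponent profile $\sigma^t(v)$ satisfies
$$c_i(v,\sigma^t(v))-c_i(x^t,\sigma^t(v))\ge\kappa\,\|v-x^t\|/2 .$$

Let $v^t$ be the distribution of the algorithm's action given the earlier profiles. Put
$$d_t=\|v^t-x^t\|/2,\qquad H_t=\sum_{u\le t}d_u,\qquad\epsilon_t=H_{t-1}/t .$$
The adversary plays $\sigma^t(v^t)$ with probability $\epsilon_t$, and otherwise plays $e^t_{-i}\sim\nu^t$.

The conditional expected regret against $x^t$ is at least $\kappa\epsilon_td_t$. By the law of large numbers, $\sum_{t\le T}\epsilon_td_t=o(T)$ almost surely. On the other hand,
$$\sum_{t\le T}\epsilon_td_t\ge\frac1T\sum_{t\le T}H_{t-1}d_t\ge\frac{H_T^2-T}{2T}.$$
Hence $H_T=o(T)$ and $\epsilon_t\to0$.

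Couple her action maximally with $e_i^t\sim x^t$, independently of $e_{-i}^t$. Round $t$ differs from $e^t$ with conditional probability at most $d_t+\epsilon_t$. The law of large numbers finishes the proof. □

### 6.1 Nash equilibria

**THEOREM 4.** *Let $x$ be a strictly admissible NE. Let each player use an algorithm that almost surely has no regret against every adversary. Someone who knows these algorithms can corrupt observations so that, almost surely, $o(T)$ rounds are corrupted and the true play differs from i.i.d. play of $x$ in $o(T)$ rounds.*

PROOF. Run the construction of Lemma 4 for all players at once, with target $x_i$ and $\nu^t=x_{-i}$. Couple each true action $s_i^t$ with $e_i^t\sim x_i$, independently across players. Show player $i$ either $e^t_{-i}$ or her profile $\sigma^t(v^t)$, as in the lemma.

Given the whole past, $e^t_{-i}$ has distribution $x_{-i}$ and is independent of $s_i^t$. So each player's view has the distribution analyzed in the lemma. The true play and all the views therefore agree with $(e^t)$ outside $o(T)$ rounds. □

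**THEOREM 5.** *In every finite game, the laws admitted by all profiles of achievable no-regret guarantees are exactly the mixtures of $x^\infty$ over strictly admissible NE $x$. For almost all cost functions, these are all the Nash mixtures.*

PROOF. Changing $o(T)$ rounds does not affect any test. By Lemma 4, if $x$ is a strictly admissible NE, then $x^\infty$ passes every achievable no-regret guarantee. By linearity, so do mixtures of such laws.

Conversely, a law admitted by all these profiles is a Nash mixture $\int x^\infty d\mu$, by Theorem 3. Suppose $x_i$ is not strictly admissible. Then there is a nonzero $z=x_i'-x_i$ with $c_i(z,\cdot)\le0$. The set $Z=\{a:z_a<0\}$ is nonempty and lies in the support of $x_i$.

Let player $i$ run Hedge with step $t^{-1/2}$, and replace each of its strategies $v$ by
$$v+z\min_{a\in Z}v_a/|z_a| .$$
This does not increase her expected cost, so she has no regret. The new strategies move by $O(t^{-1/2})$ per round, and each vanishes somewhere on $Z$. She therefore passes the test given by the indicator that $|Z|$ consecutive actions of hers list all of $Z$.

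This test has positive expectation under $x^\infty$ whenever the support of $x_i$ contains $Z$. So $\mu$ gives these profiles measure zero. There are finitely many pairs $(i,Z)$, which proves the first statement.

For the second we use Harsanyi's theorem [14]. In almost every game, every NE $x$ has two properties. Every pure best reply lies in its support. Also, the indifference equations on its support have a nonsingular Jacobian.

Suppose such an $x$ had a direction $z=x_i'-x_i$ as above. Then $x_i'$ is a best reply, so $z$ is supported on the support of $x_i$. Since $c_i(z,x_{-i})=0$ and $c_i(z,\cdot)\le0$, the function $c_i(z,\cdot)$ vanishes on the support of $x_{-i}$. This is a linear dependence among the indifference equations, a contradiction. □

### 6.2 Correlated equilibria

**THEOREM 6.** *Let $\pi$ be a CE that uses only strictly admissible actions, as every CE does in almost every game. Then $\pi^\infty$ passes:*

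*(i) every achievable no-regret guarantee that consists of memoryless tests;*

*(ii) every guarantee achieved by an algorithm that, against every adversary, almost surely has no regret against each periodic sequence of actions.*

PROOF. (i) Let $f$ be one of the tests of player $i$, and let $a$ be an action of positive probability. Lemma 4, with $x^t=a$ and $\nu^t=\pi(\cdot\mid a)$, gives $\mathbb E_\pi[f\mid s_i=a]\le0$. Average over $a$.

(ii) Let $f$ have window length $h$. Draw $a^1,\dots,a^n$ independently from the marginal $\pi_i$, with $n\ge h$, and repeat this word periodically. Apply Lemma 4 with $x^t=a^t$ and $\nu^t=\pi(\cdot\mid a^t)$. For every word, the expectation of $f$ on $(e^t)$, averaged over one period, is nonpositive. After averaging over the word, each window is i.i.d. from $\pi$. Hence $\mathbb E_{\pi^\infty}f\le0$.

For genericity, suppose that an action $a$ is a best reply to some belief but is not strictly admissible. Then the zero-sum game with entries $c_i(b,s_{-i})-c_i(a,s_{-i})$, for $b\ne a$, has value zero. Adding a constant to $c_i(a,\cdot)$ shifts this value, so such games form a null set by Fubini's theorem. □

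## 7. THE PRICE OF LEARNING UNDER THE BEST GUARANTEE

For a profile $G$ of achievable no-regret guarantees, let $W(G)$ be the largest expected social cost $\sum_ic_i$ of an admitted law. The price of learning of [20] divides this number, for the external regret tests, by the cost of the worst NE.

**COROLLARY 2.** *In every finite game, $W(G^*)$ is the cost of the worst NE. In almost every game, this is the minimum of $W$, while the minimum over memoryless guarantees is the cost of the worst CE.*

PROOF. The first two claims follow from Theorems 3 and 5. The last follows from Theorem 6(i), since the swap tests admit only laws whose one-round marginal is a CE. □

The ratio between the worst CE and the worst NE is unbounded over finite games [4]. Guarantees with memory remove this loss entirely. In the other direction, the best coarse correlated equilibrium can be far cheaper than every NE, which is the value of learning of [20]. In almost every game no guarantee secures this gain, and by Theorem 4 any no-regret protocol that attains it can be deprived of it by $o(T)$ false observations.

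## 8. CONCLUSION

External regret corresponds to coarse correlated equilibria and swap regret to correlated equilibria. For guarantees on the frequencies of finite windows, this sequence has a further term, which corresponds to mixtures of Nash equilibria. In almost every game it cannot be continued beyond that term.

Our convergence statements concern a set of rounds of density one. They assume that players observe their cost vectors, and they come with no useful rates. The likelihood tests also refer to a specific reference model. We leave open whether a simpler guarantee can replace them, and whether windows of bounded length can force Nash play exactly.
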